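\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\obs}{\operatorname{obs}}

\title{The Testable Content of Causal Inference With Negative Controls:\\ Bridge Functions and Bell Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

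\begin{document}
\maketitle

\begin{abstract}
Causal inference with negative controls rests on bridge functions, which solve equations that condition on an unmeasured confounder. We determine exactly which distributions of the observed data are compatible with these equations. The confounder is arbitrary, the proxies may be discrete or continuous, and the bridge functions need not be unique. The smallest violation of the equations that any confounder can achieve equals the value of a minimax game involving only observed variables. For a counterfactual mean, the existence of both bridge functions is equivalent to a Bell locality condition. With several actions, every two-party Bell inequality occurs among the restrictions. Already for three-valued proxies, there is an open set of distributions that admit either bridge function but not both, and another open set that admits both but refutes completeness. For bridge functions in given compact classes, we construct a test that is valid in finite samples and consistent against every incompatible distribution. Among distributions with continuous proxies, no valid test has power against any other, even if completeness is added to the null hypothesis.
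\end{abstract}

\section{Introduction}\label{sec:intro}

An observational study rarely measures every common cause of an action $A$ and an outcome $Y$. Any method for handling the remaining confounder $U$ makes assumptions about a variable that is never seen, so it is important to know what the data can say against them. For instrumental variables, the answer is given by the instrumental inequalities and their successors \citep{pearl1995,balke1997,kitagawa2015}. This paper gives the answer for negative controls.

The negative control, or proximal, approach uses two proxies for $U$: a negative control action $Z$ and a negative control outcome $W$ \citep{miao2018,deaner2018,shi2020,cui2024}. Identification goes through an outcome bridge function $h$ and an action bridge function $q$, each of which solves an equation conditional on $U$. Earlier work deduces these latent equations from their observed-data versions by assuming completeness. \citet{kallus2021} showed that completeness can be dropped. It is enough that one latent equation and the observed-data version of the other have solutions. Their estimation theory assumes that both latent equations have solutions, possibly many.

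\citet{kallus2021} also showed that the two observed-data equations alone do not identify the effect. The causal content of the method therefore lies in the latent equations. The conditions that deliver them are usually described as untestable \citep{cobzaru2024,ghassami2023}. Data indeed cannot confirm them, but data can contradict them, even when both observed-data equations have unique and stable solutions. We determine when this happens. The paper makes four contributions.

\begin{itemize}
\item We characterize the observed distributions that are compatible with the latent equations (Theorem~\ref{thm:dual}). The least $L_1$ error in these equations, over all confounders consistent with the data, is the value of a game between bridge functions and a critic. The result covers either bridge function alone and both together.
\item We identify the restrictions that arise when one confounder must serve both equations. For a counterfactual mean they are exactly Bell's locality condition, with the signs of the two bridge residuals as the measurement settings (Theorem~\ref{thm:bell}). With $m$ actions, the model contains every two-party Bell polytope with $m$ settings as a section (Theorem~\ref{thm:universal}).
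\item We compare identification strategies by the data they can explain. For the average treatment effect with binary proxies, completeness and the existence of two bridge functions are generically equivalent, and we give their sharp inequalities in closed form. With three-valued proxies, the completeness, two-bridge and one-bridge models differ on open sets (Theorem~\ref{thm:open}).
\item We give a finite-sample valid test that detects every incompatible distribution, with no condition on uniqueness, closedness or ill-posedness. For continuous proxies we prove that no other distribution can be detected (Theorem~\ref{thm:test}). This also determines the testable content of the usual completeness-based models.
\end{itemize}

Section~\ref{sec:setup} fixes the setting and Section~\ref{sec:char} gives the characterization. Section~\ref{sec:bell} connects it to Bell inequalities, Section~\ref{sec:compare} compares identification strategies, and Section~\ref{sec:test} treats testing. Section~\ref{sec:lit} discusses earlier work. The appendix contains the proofs.

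\section{Setup}\label{sec:setup}

We observe $n$ independent copies of $O=(X,Z,A,W,Y)\sim P$. The covariates $X$ and the proxies $Z,W$ take values in compact metric spaces $\mathcal X,\mathcal Z,\mathcal W$, such as finite sets or cubes. The action set $\Acal$ is finite. Outcomes lie in a closed set $\mathcal Y$ with $\{0,1\}\subseteq\mathcal Y\subseteq[0,1]$. The target is
\[
J=\E\Big[\sum_{a\in\Acal_0}\pi(a\mid X)Y(a)\Big],
\]
where the weights $\pi$ are known and nonzero and $\Acal_0\subseteq\Acal$ has $m$ elements. Outcomes under the other actions do not enter $J$, and we recode them as zero.

\begin{example}[Two targets]
For the counterfactual mean $\E[Y(1)]$ we have $\Acal_0=\{1\}$ and $m=1$. For the average treatment effect (ATE) we have $\Acal_0=\Acal=\{0,1\}$ and $m=2$.
\end{example}

Write $S=(Z,A)\in\Scal$ and $T=(W,(Y(a))_{a\in\Acal_0})\in\Tcal$.

\begin{definition}[Latent model]
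A \emph{latent model} for $P$ is a joint law of $(U,X,S,T)$, with $U$ in a standard Borel space, such that $S\perp T\mid U,X$ and $(X,Z,A,W,Y(A))\sim P$. It has \emph{overlap} if $\Pr(A=a\mid U,X)>0$ for all $a\in\Acal_0$.
\end{definition}

A latent model with overlap corresponds to Assumption 1 of \citet{kallus2021}, with the exclusion restrictions absorbed into the notation. That assumption requires independence for one potential outcome at a time. Redrawing the $Y(a)$ independently given $(U,X,W)$ makes the independence joint, and changes neither $P$ nor the equations below.

\begin{definition}[Bridge functions]
For square-integrable $h$ and $q$ and for $a\in\Acal_0$, put
\[
f_a=\I[A=a]\,q(Z,a,X)-1,\qquad g_a=Y(a)-h(W,a,X).
\]
In a latent model, $h$ and $q$ are \emph{latent} bridge functions if, respectively,
\begin{equation}\label{eq:latent}
\E[g_a\mid U,X]=0,\qquad \E[f_a\mid U,X]=0\qquad(a\in\Acal_0).
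\end{equation}
They are \emph{observed} bridge functions if, respectively,
\begin{equation}\label{eq:observed}
\E[Y-h(W,a,X)\mid Z,A=a,X]=0,\qquad \E[f_a\mid W,X]=0\qquad(a\in\Acal_0).
\end{equation}
We say that $P$ is in the \emph{two-bridge model} if some latent model for $P$ has latent bridge functions of both kinds.
\end{definition}

The second equation in \eqref{eq:latent} implies overlap. The two \emph{completeness conditions} state that a square-integrable function of $(U,A,X)$ is zero if its conditional mean given $(Z,A,X)$, respectively given $(W,A,X)$, is zero. Latent bridge functions are always observed ones, and completeness is the usual route to the converse \citep[Appendix B]{kallus2021}.

Sections~\ref{sec:all} and~\ref{sec:test} use hypothesis classes for the bridge functions.

\begin{assumption}[Bridge classes]\label{asm:classes}
The classes $\HH$ and $\QQ$ consist of continuous functions and are compact in the sup norm.
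\end{assumption}

H\"older balls, neural networks with fixed architecture and bounded weights, and closed bounded classes on finite sets all qualify. Our hypotheses place the \emph{latent} bridge functions in these classes. The realizability condition of \citet{kallus2021} places observed ones there. The two agree under completeness, and in the two-bridge model when observed bridge functions are unique.

\paragraph*{Notation}
We write $\E_n$ for the sample average, $t_+=\max(t,0)$, $[k]=\{1,\dots,k\}$, and $\delta_s$ for the point mass at $s$. Statements about conditional expectations hold almost surely.

\section{Characterizing the Observed Distributions}\label{sec:char}

\subsection{Restrictions from One Bridge Function}

Each latent equation determines part of a counterfactual distribution, and that part must be attainable. This gives two elementary restrictions.

\begin{proposition}\label{prop:one}
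\leavevmode
\begin{enumerate}
\item A function $h$ is a latent outcome bridge function in some latent model for $P$, with overlap not required, if and only if it is an observed one and
\begin{equation}\label{eq:ineq-h}
0\le\E[h(W,a,X)\mid Z,A,X]\le1\qquad(a\in\Acal_0).
\end{equation}
\item If $q$ is a latent action bridge function in some latent model for $P$, then it is an observed one and
\begin{equation}\label{eq:ineq-q}
\E[q(Z,a,X)\mid W,Y,A=a,X]\ge1\qquad(a\in\Acal_0).
\end{equation}
The converse holds when $m=1$.
\end{enumerate}
\end{proposition}

The converses use different confounders: $U=S$ for the first and $U=T$ for the second. The main question is whether a single confounder can do both jobs.

\subsection{Restrictions from Two Bridge Functions}

For a nonnegative observed bridge function $q$, the formula $\E_a[\,\cdot\,]=\E[\I[A=a]\,q(Z,a,X)\,\cdot\,]$ defines a probability measure. Let $\|\cdot\|_{a,p}$ be its $L_p$ norm and let $R=Y-h(W,A,X)$.

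\begin{proposition}[An inequality across arms]\label{prop:cross}
Let $h$ and $q\ge0$ be latent bridge functions in the same latent model. Let $\xi,\gamma$ be bounded functions of $(Z,X)$ and let $\beta$ be a bounded function of $(W,X)$. For all $a,b\in\Acal_0$ and all conjugate exponents $p,p'\in[1,\infty]$,
\begin{equation}\label{eq:cross}
|\E_a[\xi\beta R]|\le\|\xi R\|_{a,p'}\,\|\beta-\gamma\|_{b,p}.
\end{equation}
\end{proposition}

Thus a function of $W$ that is well predicted by $Z$ in one arm must be nearly a valid instrument for $R$ in every arm. The law of $(W,X)$ is the same under each $\E_a$, so the case $p=2$ gives
\[
\operatorname{Corr}_a(\beta,\xi R)^2+\operatorname{Corr}_b(\beta,\gamma)^2\le1 .
\]
The next example shows that \eqref{eq:cross} does not follow from \eqref{eq:observed}--\eqref{eq:ineq-q}.

\begin{example}[Binary variables]\label{ex:binary}
Consider the ATE without covariates. Let $A$ be a fair coin, $Z,W\in\{-1,1\}$ and $Y\in\{0,1\}$, with
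\[
P(z,w,y\mid A=a)=\tfrac18\{1+\rho_azw+\kappa_azw(2y-1)\},\qquad \rho_a>0,\ \kappa_a\ge0,\ \rho_a+\kappa_a<1 .
\]
The unique observed bridge functions are $h\equiv1/2$ and $q\equiv2$, so \eqref{eq:ineq-h} and \eqref{eq:ineq-q} hold strictly. With $\xi=\gamma=Z$, $\beta=W$ and $p=1$, inequality \eqref{eq:cross} becomes
\begin{equation}\label{eq:chsh}
\rho_b+\kappa_a\le1\qquad(a,b\in\{0,1\}).
\end{equation}
This condition is also sufficient for the two-bridge model. Put $r=\max_a\rho_a$. Let $U$ consist of a fair sign $\epsilon$ and an independent type, and let $A$ be independent of $U$. In the first type, of probability $r$, let $W=\epsilon$, let the $Y(a)$ be fair coins, and let $\E[Z\mid U,A=a]=\epsilon\rho_a/r$. In the second type, let $W$ be a fair sign, $2Y(a)-1=\epsilon W$, and $\E[Z\mid U,A=a]=\epsilon\kappa_a/(1-r)$. This reproduces $P$ and satisfies \eqref{eq:latent}.
\end{example}

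\subsection{A Minimax Characterization of All Restrictions}\label{sec:all}

Fix $x$, and let $\mu$ and $\nu$ be probability measures on $\Scal$ and $\Tcal$. They stand for the laws of $S$ and $T$ in one stratum of $(U,X)$. For a constant $\eta>0$, define
\[
\ell_h=\sum_{a\in\Acal_0}\Big|\int g_a\,d\nu\Big|,\qquad
\ell_q=\sum_{a\in\Acal_0}\Big|\int f_a\,d\mu\Big|,\qquad
\ell_\eta=\sum_{a\in\Acal_0}\big(\eta-\mu(A=a)\big)_+ .
\]
Write $\theta=(h,q)$, and let $\ell_\theta(x,\mu,\nu)$ be any one of the four sums in Table~\ref{tab:spec}. The \emph{loss} of a latent model is $\E[\ell_\theta(X,\mu_{U,X},\nu_{U,X})]$, where $\mu_{U,X}$ and $\nu_{U,X}$ are the conditional laws of $S$ and $T$. In row I, it is the total $L_1$ error in \eqref{eq:latent}. Let $\Mcal$ be the set of laws $P$ that have a latent model of zero loss for some $\theta\in\HH\times\QQ$.

\begin{table}[t]
\centering
\caption{Four specifications. Theorems~\ref{thm:dual} and~\ref{thm:test} hold for each row.}\label{tab:spec}
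\begin{tabular}{lll}
\toprule
 & $\ell_\theta$ & Meaning of zero loss\\
\midrule
I & $\ell_h+\ell_q$ & $h$ and $q$ are latent bridge functions for the same confounder\\
II & $\ell_h+\ell_\eta$ & $h$ is a latent bridge function, and $\Pr(A=a\mid U,X)\ge\eta$ on $\Acal_0$\\
III & $\ell_q$ & $q$ is a latent bridge function\\
IV & $\ell_\eta$ & $\Pr(A=a\mid U,X)\ge\eta$ on $\Acal_0$\\
\bottomrule
\end{tabular}
\end{table}

A \emph{critic} is a continuous function $\varphi$ of $O$. Define
\begin{equation}\label{eq:Gamma}
(\Gamma_\theta\varphi)(x)=\max_{\mu,\nu}\Big\{\iint\varphi(x,z,a,w,y_a)\,\mu(dz,da)\,\nu(dw,dy)-\ell_\theta(x,\mu,\nu)\Big\},
\end{equation}
where $\mu$ and $\nu$ range over probability measures supported on at most $m+1$ points. This is a finite-dimensional maximization for Euclidean proxies, and it does not involve $P$. Set
\[
\Delta(P,\theta)=\sup_\varphi\ \E[\varphi(O)-(\Gamma_\theta\varphi)(X)],\qquad
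\Delta(P)=\min_{\theta\in\HH\times\QQ}\Delta(P,\theta).
\]

\begin{theorem}[Complete characterization]\label{thm:dual}
Under Assumption~\ref{asm:classes}, for every $P$ and every $\theta\in\HH\times\QQ$,
\[
\Delta(P,\theta)=\min_{\text{latent models for }P}\ \E[\ell_\theta(X,\mu_{U,X},\nu_{U,X})].
\]
The minimum is attained by a model in which $\mu_{U,X}$ and $\nu_{U,X}$ are each supported on at most $m+1$ points. In particular, $P\in\Mcal$ if and only if $\Delta(P)=0$, that is, if and only if some $\theta\in\HH\times\QQ$ satisfies
\begin{equation}\label{eq:all}
\E[\varphi(O)]\le\E[(\Gamma_\theta\varphi)(X)]\qquad\text{for every critic }\varphi .
\end{equation}
\end{theorem}

So \eqref{eq:all} lists all observable implications of the specification. When they fail, $\Delta(P)$ is the sharp lower bound on how far the true confounder is from satisfying it.

\begin{remark}
The theorem also covers any fixed bounded measurable pair $(h,q)$. Append the values $h(W,a,X)$ to $W$ and the value $q(Z,A,X)$ to $Z$. This preserves latent models and their losses, and turns $h$ and $q$ into coordinate projections, which are continuous.
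\end{remark}

\section{Bridge Functions and Bell Inequalities}\label{sec:bell}

We now describe the structure of the restrictions in row I. This section and the next have no covariates and no bridge classes. With covariates, the restrictions apply to the conditional law given each value of $X$.

A \emph{box} is a family of probability laws $B_{\sigma\tau}$ on a product of two spaces, indexed by a pair of \emph{settings}. It is \emph{no-signalling} if its first marginal does not depend on $\tau$ and its second does not depend on $\sigma$. It is \emph{local} if
\begin{equation}\label{eq:local}
B_{\sigma\tau}=\int\mathsf a_{\lambda\sigma}\otimes\mathsf b_{\lambda\tau}\ \omega(d\lambda)\qquad\text{for all }\sigma,\tau,
\end{equation}
for a probability measure $\omega$ on a standard Borel space and probability kernels $\mathsf a,\mathsf b$. Bell inequalities are the linear inequalities that all local boxes satisfy \citep{bell1964,brunner2014}.

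\subsection{The Counterfactual Mean}

A \emph{completion} of $P$ is a law $M$ of $(S,T)$ under which $(Z,A,W,Y(A))\sim P$. It fills in the missing potential outcomes and makes no reference to $U$. Call it \emph{no-signalling} for $(h,q)$ if
\begin{equation}\label{eq:ns}
\E_M[g_a\mid S]=0,\qquad\E_M[f_a\mid T]=0\qquad(a\in\Acal_0).
\end{equation}
Let $m=1$ and drop the subscript $a$. If \eqref{eq:ns} holds and $c=\E_M|fg|/4$ is positive, then
\begin{equation}\label{eq:box}
B_{\sigma\tau}(ds,dt)=c^{-1}\,(\sigma f(s))_+\,(\tau g(t))_+\,M(ds,dt),\qquad\sigma,\tau\in\{-1,+1\},
\end{equation}
is a no-signalling box. Indeed, \eqref{eq:ns} gives $\E_M[f_+\mid T]=\E_M[(-f)_+\mid T]$ and the analogous identity for $g$. Hence the marginals agree as required, and the four total masses are equal and sum to four.

\begin{theorem}[Two bridge functions and locality]\label{thm:bell}
Let $m=1$. Square-integrable functions $h$ and $q$ are latent bridge functions in a common latent model for $P$ if and only if $P$ has a no-signalling completion for which either $c=0$ or the box \eqref{eq:box} is local.
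\end{theorem}

In a Bell experiment, the settings are made independent of the hidden variable by randomization. Here the bridge equations produce that independence. After weighting by $|fg|$, the signs of $f$ and $g$ are independent fair coins in every stratum of $U$.

\medskip\noindent\textbf{Example~\ref{ex:binary}, Cont'd.}
Take $\Acal_0=\{1\}$. The settings are $2A-1$ and $2Y(1)-1$. Let $C_{\sigma\tau}$ be the mean of $ZW$ under $B_{\sigma\tau}$. Every no-signalling completion has $C_{+\pm}=\rho_1\pm\kappa_1$ and $C_{-+}+C_{--}=2\rho_0$. The inequality of \citet{chsh1969},
\[
C_{-+}+C_{--}+C_{++}-C_{+-}\le2,
\]
therefore does not depend on the missing outcomes. It is the restriction $\rho_0+\kappa_1\le1$ in \eqref{eq:chsh}.

\subsection{Several Actions}

One might expect the missing potential outcomes, and the freedom to choose $h$ and $q$, to hide most Bell inequalities. In fact all of them can be observed.

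\begin{theorem}[Every Bell inequality occurs]\label{thm:universal}
Let $m,k\ge2$. There is an explicit injective affine map $B\mapsto P_B$ from no-signalling boxes with $m$ settings and $k$ outcomes on each side to observed laws with $|\Acal|=|\Acal_0|=m$, $|\mathcal Z|=|\mathcal W|=(m+1)k$ and $|\mathcal Y|=3$, such that:
\begin{enumerate}
\item The unique observed bridge functions of $P_B$ are $h\equiv1/m$ and $q\equiv m$. In particular, \eqref{eq:ineq-h} and \eqref{eq:ineq-q} hold strictly.
\item $P_B$ is in the two-bridge model if and only if $B$ is local.
\end{enumerate}
\end{theorem}

Any explicit description of the two-bridge model for the ATE therefore describes all two-setting Bell polytopes. Moreover, deciding locality is NP-complete when $k=2$ and $m$ is part of the input \citep{avis2004}. Deciding membership in the two-bridge model is thus NP-hard, even when the observed bridge functions are unique and constant.

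For a fixed number of actions, finite variables and a given $\theta$, the problem is tractable. The laws $\mu$ with $\ell_q=0$ form a polytope whose vertices have at most $m+1$ support points, and likewise for $\nu$. Membership is then a linear feasibility problem in at most $(|\Scal||\Tcal|)^{m+1}$ mixture weights.

\section{Observable Differences Between Identification Strategies}\label{sec:compare}

\citet{kallus2021} exhibit confounders that admit bridge functions but violate completeness. This leaves open whether the same data could always be explained by another confounder that does satisfy completeness. We answer the question for the ATE.

Let $|\mathcal Z|=|\mathcal W|=k$. For a Borel set $E\subseteq\mathcal Y$, let $N_a(E)$ be the matrix with $(z,w)$ entry $P(Z=z,A=a,W=w,Y\in E)$, and put $N_a=N_a(\mathcal Y)$. If $N_0$ and $N_1$ are invertible, the observed bridge functions exist, are unique, and depend continuously on $P$.

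\begin{proposition}[Completeness and binary proxies]\label{prop:binary}
Consider the ATE, with $N_0$ and $N_1$ invertible.
\begin{enumerate}
\item If some latent model with overlap satisfies either completeness condition, then entrywise
\begin{equation}\label{eq:complete}
N_bN_a^{-1}N_a(E)\ge0\qquad\text{for all }a,b,E.
\end{equation}
\item If $k=2$ and \eqref{eq:complete} holds, then some latent model satisfies both completeness conditions and has latent bridge functions of both kinds.
\item If $k=2$, $W$ is not independent of $A$, and some latent model has a latent action bridge function, then \eqref{eq:complete} holds.
\end{enumerate}
\end{proposition}

For binary proxies, \eqref{eq:complete} is therefore the sharp implication of completeness, and generically also of the two-bridge model. Example~\ref{ex:binary} has $W\perp A$ and is an exception. There \eqref{eq:complete} reads $\rho_b(1+\kappa_a/\rho_a)\le1$. With $(\rho_0,\rho_1,\kappa_0)=(2/3,1/6,0)$, completeness is possible exactly for $\kappa_1\le1/12$ and two bridge functions exactly for $\kappa_1\le1/3$. With one more proxy level, such gaps are no longer exceptional.

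\begin{theorem}[The models differ on open sets]\label{thm:open}
Consider the ATE with $k=3$ and binary $Y$. The simplex of all observed laws contains nonempty open sets $\Ocal_1$ and $\Ocal_2$, on which $N_0$ and $N_1$ are invertible, such that:
\begin{enumerate}
\item Every $P\in\Ocal_1$ is in the two-bridge model, but no latent model for $P$ with overlap satisfies either completeness condition.
\item Every $P\in\Ocal_2$ has a latent model with overlap and a latent outcome bridge function, and another with a latent action bridge function. No latent model for $P$ has both.
\end{enumerate}
\end{theorem}

On $\Ocal_1$, the strategy of \citet{kallus2021} applies to data that refute completeness. On $\Ocal_2$, each of their two identifying conditions is compatible with the data, but the two cannot hold together.

\begin{remark}[Nonuniqueness matters]\label{rem:coin}
Take $P\in\Ocal_2$ and append to $Z$ a fair sign $\zeta$ that is independent of $O$. The enlarged law is in the two-bridge model, with a latent action bridge function of the form $q+C\zeta$ (Appendix~\ref{app:compare}). Checking the inequalities at one convenient solution of \eqref{eq:observed}, such as the one of minimum norm, is therefore invalid. The minimum over $\theta$ in $\Delta(P)$ is needed.
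\end{remark}

\section{Finite-sample Analysis of a Minimax Test}\label{sec:test}

Fix a row of Table~\ref{tab:spec}, a level $\alpha\in(0,1)$, and a sequence of critics $\varphi_1,\varphi_2,\dots$ that is dense in the sup norm. Let $L$ bound $\ell_\theta$ uniformly over $\HH\times\QQ$, and put $c_j=4\|\varphi_j\|_\infty+L$. Define
\[
\hat\Delta_n=\min_{\theta\in\HH\times\QQ}\ \max_{j\le n}\bigg\{\E_n[\varphi_j(O)-(\Gamma_\theta\varphi_j)(X)]-c_j\sqrt{\frac{\log(j(j+1)/\alpha)}{2n}}\bigg\}.
\]
The test rejects when $\hat\Delta_n>0$.

Let $\Delta_r(P)$ be defined like $\Delta(P)$ but with only the first $r$ critics, and let $C_r=\max_{j\le r}c_j$. Let $\mathcal N(\varepsilon)$ be the covering number of $\HH\times\QQ$ in the metric
\[
d(\theta,\theta')=m\|h-h'\|_\infty+\|q-q'\|_\infty .
\]
Finally, let $\Mcal^+\subseteq\Mcal$ be the set of laws with a latent model of zero loss that also satisfies both completeness conditions and has bounded latent bridge functions of both kinds.

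\begin{theorem}[The refutable distributions]\label{thm:test}
Suppose Assumption~\ref{asm:classes} holds.
\begin{enumerate}
\item For every $P$ and $n$, we have $\hat\Delta_n\le\Delta(P)$ with probability at least $1-\alpha$. In particular, the test has level $\alpha$ on $\Mcal$.
\item For every $P$, $r\le n$, $\varepsilon>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\hat\Delta_n\ge\Delta_r(P)-2\varepsilon-C_r\,\frac{\sqrt{\log(r(r+1)/\alpha)}+\sqrt{\log(r\mathcal N(\varepsilon)/\delta)}}{\sqrt{2n}} .
\]
Also $\Delta_r(P)\uparrow\Delta(P)$. Hence at every $P\notin\Mcal$, the probability of not rejecting decays exponentially in $n$.
\item Let $P\in\Mcal$, and suppose the marginal laws of $Z$ and $W$ have no atoms. At every sample size, every test with level $\alpha$ on $\Mcal^+$ rejects under $P$ with probability at most $\alpha$.
\end{enumerate}
\end{theorem}

Consider any null hypothesis between $\Mcal^+$ and $\Mcal$, and a law $P$ with atomless proxies. If $\Delta(P)>0$, our test rejects with probability tending to one. If $\Delta(P)=0$, no valid test does better than one that ignores the data. This has three consequences.

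First, row I covers the two-bridge model both with and without completeness. At laws with atomless proxies, the two have exactly the same testable content, in contrast with Theorem~\ref{thm:open}.

Second, row II covers the strategy of \citet{miao2018}, in the form of an observed outcome bridge function in $\HH$, completeness given $Z$, and overlap at level $\eta$. Row III covers the analogous strategy for the action bridge function.

Third, row IV shows why bridge classes are needed. In that row,
\begin{equation}\label{eq:overlap}
\Delta(P)=0\iff P(A=a\mid W,X)\ge\eta\quad\text{for all }a\in\Acal_0 .
\end{equation}
If the bridge functions are only assumed to be bounded, then at laws with atomless proxies nothing beyond observed overlap can be refuted, even under both completeness conditions.

\begin{remark}
As in \citet{kallus2021}, the null hypothesis puts no smoothness condition on the law of the proxies, and the proof of statement 3 uses finitely supported null laws. A null that bounds the smoothness of densities may have more testable content.
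\end{remark}

\section{Related Literature}\label{sec:lit}

\subsection{Negative Controls}

The closest work is \citet{kallus2021}, who separate latent from observed bridge functions and make the existence of the former the basic assumption. Later work on inference takes the observed equations \eqref{eq:observed} as its model \citep{bennett2023,smucler2025,graham2026}. \citet{smucler2025} note that the causal assumptions may impose further inequality constraints, and leave them aside. Theorem~\ref{thm:dual} gives these constraints for negative controls. \citet{miao2018} test for a causal effect through the solvability of an observed equation. \citet{ghassami2023} derive bounds on effects from nonnegative latent bridge functions, and \citet{cobzaru2024} compute the bias caused by violations in linear models. We know of no earlier sharp description of the observed laws that the latent equations allow.

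The necessity of \eqref{eq:ineq-h}, \eqref{eq:ineq-q} and \eqref{eq:complete} is a direct consequence of known identification arguments. The matrix in \eqref{eq:complete} is a version of the formula of \citet{miao2018}, and \eqref{eq:ineq-q} resembles the testable restriction of \citet{dhault2010} for nonignorable selection.

\subsection{Testability and Bell Inequalities}

Links between causal inference and Bell's theorem are known in other settings. \citet{pearl1995} pointed out the kinship of the instrumental inequality with Bell's, \citet{vanhimbeeck2019} obtained instrumental distributions by post-selecting Bell experiments, and \citet{robins2015} derived Bell's inequality from causal interactions. Those settings include an exogenous variable. Ours has none, and the measurement settings come from the bridge equations. The gap between \eqref{eq:ns} and \eqref{eq:latent} is an instance of the gap between no-signalling and separable states in generalized probabilistic theories \citep{barrett2007}. Requiring an observed linear identity to hold in every latent stratum parallels noncontextuality \citep{spekkens2005}, and the overlap bound in row II parallels the limited measurement dependence of \citet{putz2014}.

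Our proofs use several established ideas. Convex duality is a standard way to eliminate latent variables from moment restrictions \citep{ekeland2010,schennach2014}, and the reduction to $m+1$ points is classical in moment problems \citep{winkler1988}. Statement 3 of Theorem~\ref{thm:test} combines that reduction with a resampling argument of the kind used by \citet{barber2020}. Related impossibility results concern completeness \citep{canay2013}, conditional independence \citep{shah2020} and instruments for continuous treatments \citep{gunsilius2021}.

\section{Conclusions and Future Work}

The latent bridge equations restrict the observed data beyond their observed-data versions. We characterized these restrictions exactly, showed that requiring both equations brings in Bell inequalities, and determined which distributions a valid test can reject.

The results concern assumptions rather than bias. Passing the test does not validate the proxies. Rejecting the two-bridge model does not show that the proximal formula is wrong, since one latent bridge function may still exist, and rows II and III test for that. We treated finitely many actions and bounded outcomes. Our test establishes what can be detected, but it needs a global minimization and its threshold is conservative. Sharper calibration, continuous actions and sequential decisions are natural next problems.

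\appendix
\section{Proofs}

\subsection{Proofs for Section~\ref{sec:char}}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Since $S\perp T\mid U,X$, the two equations in \eqref{eq:latent} imply $\E[g_a\mid S,X]=0$ and $\E[f_a\mid T,X]=0$, respectively. The first of these gives the observed equation on $\{A=a\}$, and gives \eqref{eq:ineq-h} because $Y(a)\in[0,1]$. The second gives the observed equation and, for bounded $\psi\ge0$,
\[
\E[\I[A=a]\,q\,\psi(W,Y,X)]=\E[\psi(W,Y(a),X)]\ge\E[\I[A=a]\,\psi(W,Y,X)],
\]
which is \eqref{eq:ineq-q}.

For the converses, start from $O\sim P$ and set $Y(A)=Y$. In statement 1, draw $Y(a)$ on $\{A\ne a\}$ as a Bernoulli variable with mean $\E[h(W,a,X)\mid Z,A,X]$, and take $U=S$.

In statement 2, let $\Acal_0=\{a\}$. The measure $\E[\I[A=a](q-1)\,\I[(X,W,Y)\in\cdot\,]]$ is nonnegative by \eqref{eq:ineq-q}. By \eqref{eq:observed}, its $(X,W)$ marginal is $P((X,W)\in\cdot\,,A\ne a)$. On $\{A\ne a\}$, draw $Y(a)$ from its conditional law given $(X,W)$. The law of $(X,W,Y(a))$ is then $\E[\I[A=a]\,q\,\I[(X,W,Y)\in\cdot\,]]$, which means that $\E[f_a\mid T,X]=0$. Take $U=T$.
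\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cross}]
By \eqref{eq:latent}, $q(z,a,X)\mu_{U,X}(dz,\{a\})$ is a probability measure. Given $(U,X)$, draw $Z'$ from it, draw $Z''$ from the corresponding measure for $b$, and draw $T$ from $\nu_{U,X}$, all independently. Then $(X,Z',W,Y(a))$ has the law of $(X,Z,W,Y)$ under $\E_a$, and $(X,Z'',W)$ has the law of $(X,Z,W)$ under $\E_b$. The outcome equation gives $\E[\xi(Z',X)\gamma(Z'',X)g_a]=0$. Therefore
\[
\E_a[\xi\beta R]=\E\big[\xi(Z',X)\,g_a\,\{\beta(W,X)-\gamma(Z'',X)\}\big],
\]
and H\"older's inequality gives \eqref{eq:cross}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
Let $\Psi_\varphi(x,\mu,\nu)$ be the expression in braces in \eqref{eq:Gamma}. It is jointly continuous when measures carry the weak topology. Let $\mathcal U$ be the set of pairs $(\mu,\nu)$ of probability measures with at most $m+1$ support points each. It is a continuous image of a compact set of points and weights, so it is compact. Thus $\Gamma_\theta\varphi$ is well defined and continuous.

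\emph{Step I: reduction to $m+1$ points.}
We show that $\Psi_\varphi(x,\mu,\nu)\le(\Gamma_\theta\varphi)(x)$ for arbitrary $\mu,\nu$. Fix $x$ and $\nu$. In each row of Table~\ref{tab:spec}, the loss depends on $\mu$ only through $\int v\,d\mu$ for a continuous $v:\Scal\to\mathbb R^m$. Put $\psi(s)=\int\varphi\,d\nu$. The point $\int(v,\psi)\,d\mu$ lies in the convex hull of $\{(v(s),\psi(s)):s\in\Scal\}$, a compact subset of $\mathbb R^{m+1}$. Raise its last coordinate as far as possible within the hull. The new point lies on a supporting hyperplane, so by Carath\'eodory's theorem it is a convex combination of at most $m+1$ points $(v(s),\psi(s))$. The corresponding measure has the same loss as $\mu$ and no smaller value of $\Psi_\varphi$. Now fix this measure and treat $\nu$ in the same way.

\emph{Step II: the lower bound.}
In any latent model for $P$, conditional independence and Step I give
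\[
\E[\varphi(O)\mid U,X]-\ell_\theta(X,\mu_{U,X},\nu_{U,X})=\Psi_\varphi(X,\mu_{U,X},\nu_{U,X})\le(\Gamma_\theta\varphi)(X).
\]
Taking expectations shows that its loss is at least $\Delta(P,\theta)$. A latent model exists, for example $U=O$ with $Y(a)=Y$ for $a\in\Acal_0$. Hence $\Delta(P,\theta)<\infty$.

\emph{Step III: attainment.}
Let $\mathcal L$ be the convex compact set of probability measures on $\mathcal X\times\mathcal U$ whose first marginal is the law of $X$. Given $\Lambda\in\mathcal L$, draw $(X,\mu,\nu)\sim\Lambda$, put $U=(\mu,\nu)$, and draw $(S,T)\sim\mu\otimes\nu$. This is a latent model for some observed law $P_\Lambda$, with loss $\int\ell_\theta\,d\Lambda$. The function
\[
D(\Lambda,\varphi)=\E[\varphi(O)]-\int\Psi_\varphi\,d\Lambda=\int\ell_\theta\,d\Lambda+\int\varphi\,d(P-P_\Lambda)
\]
is affine and continuous in each argument. For such a function on a product of convex sets, the first of them compact, the theorem of \citet{sion1958} gives
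\[
\min_{\Lambda}\sup_\varphi D(\Lambda,\varphi)=\sup_\varphi\min_\Lambda D(\Lambda,\varphi).
\]
By uniform continuity, for each $\varepsilon>0$ there is a Borel map $x\mapsto(\mu,\nu)$ with finitely many values that attains $(\Gamma_\theta\varphi)(x)$ to within $\varepsilon$ for all $x$. Thus $\max_\Lambda\int\Psi_\varphi\,d\Lambda=\E[(\Gamma_\theta\varphi)(X)]$, and the right side equals $\Delta(P,\theta)$. On the left, the supremum is $\int\ell_\theta\,d\Lambda$ if $P_\Lambda=P$ and is infinite otherwise. So some $\Lambda$ has $P_\Lambda=P$ and loss $\Delta(P,\theta)$.

Finally, $|\ell_\theta-\ell_{\theta'}|\le d(\theta,\theta')=m\|h-h'\|_\infty+\|q-q'\|_\infty$, so
\begin{equation}\label{eq:lip}
\|\Gamma_\theta\varphi-\Gamma_{\theta'}\varphi'\|_\infty\le d(\theta,\theta')+\|\varphi-\varphi'\|_\infty .
\end{equation}
Hence $\Delta(P,\cdot)$ is continuous and attains its minimum on $\HH\times\QQ$. The last assertion follows.
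\end{proof}

\subsection{Proofs for Section~\ref{sec:bell}}

\begin{proof}[Proof of Theorem~\ref{thm:bell}]
\emph{Necessity.}
Let $M$ be the law of $(S,T)$ in the latent model. It satisfies \eqref{eq:ns}, as in the proof of Proposition~\ref{prop:one}. Suppose $c>0$. By \eqref{eq:latent}, $r(u)=\int(\sigma f)_+\,d\mu_u$ does not depend on $\sigma$, and $r'(u)=\int(\tau g)_+\,d\nu_u$ does not depend on $\tau$. Also $\E[r(U)r'(U)]=c$. Let $\omega$ have density $rr'/c$ with respect to the law of $U$. Where $rr'>0$, put
\[
\mathsf a_{u\sigma}=(\sigma f)_+\,\mu_u/r(u),\qquad\mathsf b_{u\tau}=(\tau g)_+\,\nu_u/r'(u).
\]
Since $M=\E[\mu_U\otimes\nu_U]$, this gives \eqref{eq:local}.

\emph{Sufficiency.}
Call a finite nonnegative measure on $\Scal$ \emph{centered} if it integrates $f$ to zero, and likewise on $\Tcal$ with $g$. It suffices to write $M$ as an integral of products of centered measures. After discarding zero products and normalizing the factors, the index of integration serves as $U$. We split $M$ into three parts.

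On $\{f=0\}$, $M$ is an integral of $\delta_s\otimes M(\cdot\mid S=s)$ over points $s$ with $f(s)=0$. Both factors are centered, the second by \eqref{eq:ns}.

On $\{f\ne0,\ g=0\}$, $M$ is an integral of $\big(\I[f\ne0]\,M(\cdot\mid T=t)\big)\otimes\delta_t$ over points $t$ with $g(t)=0$. Both factors are again centered.

The set $\{fg\ne0\}$ is null if $c=0$. Otherwise take a representation \eqref{eq:local}. For almost every $\lambda$, the measure $\mathsf a_{\lambda\sigma}$ is concentrated on $\{\sigma f>0\}$ and $\mathsf b_{\lambda\tau}$ on $\{\tau g>0\}$. Put
\[
\tilde\mu_\lambda=|f|^{-1}(\mathsf a_{\lambda+}+\mathsf a_{\lambda-}),\qquad
\tilde\nu_\lambda=|g|^{-1}(\mathsf b_{\lambda+}+\mathsf b_{\lambda-}).
\]
Summing \eqref{eq:box} over the settings and dividing by $|fg|$ gives
\[
\I[fg\ne0]\,M=c\int\tilde\mu_\lambda\otimes\tilde\nu_\lambda\ \omega(d\lambda).
\]
The left side is finite and both factors are nonzero, so both are finite for almost every $\lambda$. They are centered because $\int f\,d\tilde\mu_\lambda=1-1=\int g\,d\tilde\nu_\lambda$.
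\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
\emph{Construction.}
Let $\Acal=[m]$, $\mathcal Y=\{0,1/m,1\}$ and $\mathcal W_0=[m]\times[k]$. With stars denoting new symbols, let
\[
\mathcal Z=[k]\cup\{w^*:w\in\mathcal W_0\},\qquad\mathcal W=\mathcal W_0\cup\{i^*:i\in[k]\}.
\]
Under $P_B$, the action $A$ is uniform. Independently, choose one of the following blocks with probability $1/3$ each.
\begin{enumerate}
\item Draw $b$ uniformly from $[m]$ and $(i,j)\sim B_{Ab}$. Set $Z=i$, $W=(b,j)$ and $Y=\I[A=b]$.
\item Draw $w$ uniformly from $\mathcal W_0$. Set $Z=w^*$, $W=w$ and $Y=1/m$.
\item Draw $i$ uniformly from $[k]$. Set $Z=i$, $W=i^*$ and $Y=1/m$.
\end{enumerate}
The map is affine, and it is injective because
\begin{equation}\label{eq:recover}
B_{ab}(i,j)=3m\,P_B(Z=i,\ W=(b,j)\mid A=a).
\end{equation}

\emph{Observed bridge functions.}
In block 1, no-signalling implies that $b$ is uniform given $(Z,A)$ and that $A$ is uniform given $W$. So $h\equiv1/m$ and $q\equiv m$ solve \eqref{eq:observed} within each block, and hence overall. For uniqueness, the equation at $Z=w^*$ determines $h(w,a)$, and the equation at $Z=i$ then determines $h(i^*,a)$. Likewise, the equation at $W=i^*$ determines $q(i,a)$, and the equation at $W=w$ then determines $q(w^*,a)$.

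\emph{Local boxes give latent models.}
Let $U$ record the block together with $\lambda$, $w$ or $i$, respectively. Set $Y(a)=\I[a=b]$ in block 1 and $Y(a)=1/m$ otherwise. Then $S\perp T\mid U$ and \eqref{eq:latent} holds.

\emph{Latent models give local boxes.}
Latent bridge functions must equal the observed ones, so
\[
\Pr(A=a\mid U)=1/m,\qquad\E[Y(a)\mid U]=1/m .
\]
For almost every $u$ and every $a$, conditional independence has the following consequence. Any value of $Z$ that is possible given $(u,A=a)$, paired with any value of $(W,Y(a))$ that is possible given $u$, lies in the support of $P_B(\cdot\mid A=a)$.

Call $u$ \emph{special} if $(W,Y(a))=(w,1/m)$ is possible for some $a$ and some $w=(b,j)\in\mathcal W_0$. In that case $Z=w^*$ surely in arm $a$, and so $W=w$ surely. In any arm $a'$, the variable $Y(a')$ then lies in $\{\I[a'=b],1/m\}$ and has mean $1/m$. It therefore equals $1/m$, and $Z=w^*$ in that arm too. Special values thus contribute nothing to \eqref{eq:recover}, and we put $t_u=0$ for them.

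For other $u$, let $t_u=\Pr(W\in\mathcal W_0\mid u)$. Here $Y(a)=\I[a=b]$ when $W=(b,j)$, and $Y(a)=1/m$ when $W\notin\mathcal W_0$. The outcome equations give $\Pr(W\in\{b\}\times[k]\mid u)=t_u/m$ for every $b$. If $t_u>0$, the support condition also forces $Z\in[k]$ in every arm. Hence
\[
\mathsf a_{ua}(i)=\Pr(Z=i\mid u,A=a),\qquad\mathsf b_{ub}(j)=(m/t_u)\Pr(W=(b,j)\mid u)
\]
are probability vectors on $[k]$. Since $A\perp U$, equation \eqref{eq:recover} becomes $B_{ab}(i,j)=\E[3t_U\,\mathsf a_{Ua}(i)\,\mathsf b_{Ub}(j)]$. Summing over $i,j$ shows that $\E[3t_U]=1$, so $B$ is local.
\end{proof}

\subsection{Proofs for Section~\ref{sec:compare}}\label{app:compare}

\begin{proof}[Proof of Proposition~\ref{prop:binary}]
\emph{Statement 1.}
Either completeness condition gives a linear injection of $L_2(U\mid A=a)$ into $\mathbb R^k$. By overlap, $U$ then takes at most $k$ values. Define matrices
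\[
F_a=[\Pr(Z=z,A=a,U=u)]_{z,u},\qquad G_a(E)=[\Pr(W=w,Y(a)\in E\mid U=u)]_{u,w}.
\]
Then $N_a(E)=F_aG_a(E)$, and $G=G_a(\mathcal Y)$ does not depend on $a$. Since $N_a=F_aG$ is invertible, $U$ takes exactly $k$ values and $F_a,G$ are invertible. Thus $N_bN_a^{-1}N_a(E)=F_bG_a(E)\ge0$.

\emph{Statement 2.}
Code $W$ as $\{0,1\}$ and put $t_{za}=P(W=1\mid Z=z,A=a)$. Within each arm the two values differ, because $N_a$ is invertible. Let $H_a(t)$ be the signed measure, affine in $t$, that equals the law of $(W,Y)$ given $(Z=z,A=a)$ at $t=t_{za}$. Its $W$ marginal is Bernoulli$(t)$. Row $z$ of $N_bN_a^{-1}N_a(\cdot)$ equals $P(Z=z,A=b)H_a(t_{zb})$, because both are linear combinations of the rows of $N_a(\cdot)$ with the same $W$ marginal. So \eqref{eq:complete} says that every $H_a(t_{zb})$ is a probability measure.

Let $U$ take the two values $\min t_{zb}$ and $\max t_{zb}$, with $\E[U\mid Z,A]=t_{ZA}$. Given $U$, and independently of $S$, draw $W$ from Bernoulli$(U)$ and then each $Y(a)$ so that $(W,Y(a))\sim H_a(U)$. Since $H_a$ is affine, this is a latent model for $P$. As above, $F_a$ and $G$ are invertible. This gives overlap, both completeness conditions, and solutions of both linear systems in \eqref{eq:latent}.

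\emph{Statement 3.}
A linear relation $c_0f_0+c_1f_1=0$ means that $c_aq(z,a)=c_0+c_1$ for all $z,a$. If it is nontrivial, then $q$ is constant in each arm, and \eqref{eq:observed} gives $W\perp A$. So $f_0$ and $f_1$ are linearly independent, and the vectors $(v_0,v_1)\in\mathbb R^2\times\mathbb R^2$ orthogonal to both form a plane. By \eqref{eq:observed}, this plane is $\{(N_0e,N_1e):e\in\mathbb R^2\}$, on which $v_b=N_bN_a^{-1}v_a$. Since $\E[f_0\mid T]=\E[f_1\mid T]=0$, the plane contains the nonnegative vector with entries $v_b(z)=\Pr(Z=z,A=b,W=w,Y(a)\in E)$. Its part $v_a$ is column $w$ of $N_a(E)$, which proves \eqref{eq:complete}.
\end{proof}

For Theorem~\ref{thm:open} we need to perturb completions. Consider the ATE with binary $Y$, and a law $P$ with invertible $N_0,N_1$ and observed bridge functions $h,q$. Let $\mathsf F\subset\mathbb R^{\Scal}$ be the orthogonal complement of $\{f_0,f_1\}$, let $\mathsf G\subset\mathbb R^{\Tcal}$ be that of $\{g_0,g_1\}$, and put $\mathsf K=\mathsf F\otimes\mathsf G$. Let $\obs$ be the linear map that sums out the unobserved potential outcome. The no-signalling completions of $P$ are the nonnegative $M\in\mathsf K$ with $\obs(M)=P$. Primes denote the same objects for a law $P'$.

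\begin{lemma}\label{lem:perturb}
Suppose $q(\cdot,0)$ and $q(\cdot,1)$ are nonconstant, and let $M\in\mathsf K$ satisfy $\obs(M)=P$. Then every law $P'$ near $P$ equals $\obs(M')$ for some $M'\in\mathsf K'$, with $M'\to M$ as $P'\to P$.
\end{lemma}

\begin{proof}
Let $\mathsf V$ be the space of signed arrays $p(z,a,w,y)$ that satisfy
\[
\sum_{z,a}f_c(z,a)\,\bar p(z,a,w)=0,\qquad\sum_wp(z,a,w,1)=\sum_wh(w,a)\,\bar p(z,a,w)
\]
for all values of the free indices, where $\bar p=\sum_yp$. It contains $P$ and $\obs(\mathsf K)$. We construct a linear right inverse $\mathsf R:\mathsf V\to\mathsf K$ of $\obs$.

Fix $p\in\mathsf V$ and $a$, and put $b=1-a$. Define
\[
C_{cz}=f_c(z,b),\qquad D_{cw}=-\sum_zf_c(z,a)\,p(z,a,w,1),\qquad r_z=\sum_wh(w,a)\,\bar p(z,b,w).
\]
The matrix $C$ has rank two because $q(\cdot,b)$ is nonconstant. The equations defining $\mathsf V$ give $Cr=D\mathbf 1$. With $C^+$ the Moore--Penrose inverse, the matrix
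\[
\Xi=C^+D+k^{-1}(r-C^+Cr)\mathbf 1^\top
\]
therefore satisfies $C\Xi=D$ and $\Xi\mathbf 1=r$. Put $e_a(z,a,w)=p(z,a,w,1)$ and $e_a(z,b,w)=\Xi_{zw}$. Then $e_a(\cdot,\cdot,w)\in\mathsf F$ for each $w$, and $\sum_we_a(s,w)=\sum_wh(w,a)\bar p(s,w)$ for each $s\in\Scal$. Let $\mathsf Rp$ equal $0$, $e_0$, $e_1$ and $\bar p-e_0-e_1$ at $(y_0,y_1)=(1,1)$, $(1,0)$, $(0,1)$ and $(0,0)$, respectively. Then $\mathsf Rp\in\mathsf K$ and $\obs(\mathsf Rp)=p$.

These formulas are continuous in $(h,q)$, so $\mathsf R'$ is bounded for $P'$ near $P$. The spaces $\mathsf F'$ and $\mathsf G'$ have constant codimension two, so the orthogonal projection $\Pi'$ onto $\mathsf K'$ is continuous in $P'$. Take $M'=\Pi'M+\mathsf R'(P'-\obs(\Pi'M))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:open}]
Let $\mathcal Z=\mathcal W=\{-1,0,1\}$, and let $P^\circ$ be the equal mixture of two laws. The first is that of Example~\ref{ex:binary} with $(\rho_0,\rho_1,\kappa_0)=(2/3,1/6,0)$. In the second, $Z=W=0$, $\Pr(A=1)=1/3$, and $Y$ is an independent fair coin. The matrices $N_a$ are block diagonal and invertible, and
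\[
h\equiv1/2,\qquad q(\pm1,a)=2,\qquad q(0,1)=3,\qquad q(0,0)=3/2 .
\]
We work in a neighborhood $\mathcal V$ of $P^\circ$ on which the $N_a$ are invertible and $q$ is positive and nonconstant in each arm. Let $\bar\mu$ be the law of $S$ under $P^\circ$ and $\bar\nu$ the uniform law on $\Tcal$. They are strictly positive and lie in the spaces $\mathsf F$ and $\mathsf G$ of $P^\circ$. Any law in $\mathcal V\cap\obs(\mathsf K)$ has the same bridge functions as $P^\circ$.

\emph{Statement 1.}
Take $\kappa_1=1/4$. Then \eqref{eq:complete} fails at $P^\circ$, and after shrinking $\mathcal V$ it fails throughout $\mathcal V$. Proposition~\ref{prop:binary} rules out completeness there.

Since \eqref{eq:chsh} holds, the construction in Example~\ref{ex:binary}, with one extra latent class, gives $P^\circ$ a completion that is a finite mixture of products of probability vectors in $\mathsf F$ and $\mathsf G$. Move each factor slightly toward $\bar\mu$ or $\bar\nu$. Strictly positive vectors span $\mathsf F$ and $\mathsf G$, so we can also mix in, with small weights, strictly positive products that span $\mathsf K$. We obtain
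\[
M=\sum_jw_j\,\mu_j\otimes\nu_j,\qquad P=\obs(M)\in\mathcal V,
\]
where all $w_j$, $\mu_j\in\mathsf F$ and $\nu_j\in\mathsf G$ are strictly positive and the products span $\mathsf K$.

For $P'$ near $P$, the orthogonal projections $\mu_j',\nu_j'$ of these vectors onto $\mathsf F',\mathsf G'$ are strictly positive, and their products span $\mathsf K'$. The map $w\mapsto\sum_jw_j\mu_j'\otimes\nu_j'$ has constant rank and hence a continuous Moore--Penrose inverse. So the array $M'$ of Lemma~\ref{lem:perturb} equals $\sum_jw_j'\,\mu_j'\otimes\nu_j'$ with $w'\to w$, and $w'$ is positive near $P$. Normalizing the factors and taking $U=j$ puts $P'$ in the two-bridge model. Let $\Ocal_1$ be a small neighborhood of $P$.

\emph{Statement 2.}
Take $\kappa_1=1/2$. By Proposition~\ref{prop:cross}, any law in $\mathcal V$ that is in the two-bridge model satisfies
\[
|\E_1[ZWR]|\le\max_{w,y}|y-h(w,1)|\ \E_0|W-Z| .
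\]
At $P^\circ$ the left side is $1/8$ and the right side is $1/12$. Both are continuous in the law. After shrinking $\mathcal V$, no law in it is in the two-bridge model.

The array $M^\circ(z,a,w,y_0,y_1)=P^\circ(z,a,w,y_a)/2$ lies in $\mathsf K$. Indeed, under it each $Y(a)$ is a fair coin given $S$, and $\Pr(A=1\mid T)$ is $1/2$ if $W\ne0$ and $1/3$ if $W=0$. Mix in a small multiple of $\bar\mu\otimes\bar\nu$ to get a strictly positive $M\in\mathsf K$ with $P=\obs(M)\in\mathcal V$. By Lemma~\ref{lem:perturb}, every $P'$ in a neighborhood $\Ocal_2\subseteq\mathcal V$ of $P$ has a strictly positive no-signalling completion $M'$.

Taking $U=T$ under $M'$ makes $q'$ a latent bridge function. For $h'$, let $M'_T$ be the law of $T$, and for $s\in\Scal$ put
\[
\mu_s=(1-\varepsilon)\delta_s+\varepsilon\bar\mu,\qquad
\tilde\nu_s=\frac{M'(s,\cdot)-\varepsilon\bar\mu(s)M'_T}{1-\varepsilon}.
\]
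For small $\varepsilon>0$, these vectors are strictly positive, and $\tilde\nu_s\in\mathsf G'$. Since $\sum_s\tilde\nu_s=M'_T$, we have $\sum_s\mu_s\otimes\tilde\nu_s=M'$. Normalizing $\tilde\nu_s$ and taking the index $s$ as $U$ gives a latent model with overlap in which $h'$ is a latent bridge function.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:coin}]
Use the last latent model above, dropping primes, and put $r_a(u)=-\int f_a\,d\mu_u$. Given $(U,S)$, and independently of $T$, draw $\zeta\in\{-1,1\}$ with mean $\delta\,r_A(U)/\mu_U(Z,A)$ for a small $\delta>0$. By \eqref{eq:ns},
\[
\E[\zeta\,\I[Z=z,A=a,T=t]]=\delta\,\E[r_a(U)\,\I[T=t]]=-\delta\,\E[f_a\,\I[T=t]]=0 .
\]
So $\zeta$ is a fair sign independent of $O$. Also $\E[\I[A=a]\,\zeta\mid U]=3\delta\,r_a(U)$. Hence $q+\zeta/(3\delta)$ is a latent action bridge function, and $h$ remains a latent outcome bridge function.
\end{proof}

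\subsection{Proofs for Section~\ref{sec:test}}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Put $V_{\theta j}=\varphi_j(O)-(\Gamma_\theta\varphi_j)(X)$. Since $-\|\varphi_j\|_\infty-L\le\Gamma_\theta\varphi_j\le\|\varphi_j\|_\infty$, this variable lies in an interval of length $c_j$.

\emph{Statement 1.}
Let $\theta$ minimize $\Delta(P,\cdot)$, so that $\E V_{\theta j}\le\Delta(P)$ for all $j$. By Hoeffding's inequality, the $j$th term in $\hat\Delta_n$, evaluated at this $\theta$, exceeds $\Delta(P)$ with probability at most $\alpha/(j(j+1))$. These bounds sum to at most $\alpha$.

\emph{Statement 2.}
Apply Hoeffding's inequality to all $j\le r$ and all $\theta$ in an $\varepsilon$-net. By \eqref{eq:lip}, with probability at least $1-\delta$,
\[
\E_nV_{\theta j}\ge\E V_{\theta j}-2\varepsilon-C_r\sqrt{\log(r\mathcal N(\varepsilon)/\delta)/(2n)}
\]
for all $\theta\in\HH\times\QQ$ and $j\le r$. This gives the stated bound. By \eqref{eq:lip} and density of the critics, the continuous functions $\theta\mapsto\max_{j\le r}\E V_{\theta j}$ increase to the continuous function $\Delta(P,\cdot)$. Dini's theorem makes the convergence uniform, so $\Delta_r(P)\uparrow\Delta(P)$. If $P\notin\Mcal$, then $\Delta(P)>0$ by Theorem~\ref{thm:dual}. Fix $r$ and $\varepsilon$ with $\Delta_r(P)>2\varepsilon$, and take $\delta=e^{-cn}$ for a small $c>0$. The lower bound is then positive for large $n$.

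\emph{Statement 3.}
By Step III in the proof of Theorem~\ref{thm:dual}, there are $\theta\in\HH\times\QQ$ and a law $\Lambda$ on $\mathcal X\times\mathcal U$ such that $P_\Lambda=P$ and $\ell_\theta=0$ almost surely under $\Lambda$. Draw $(x_j,\mu_j,\nu_j)$, $j\le N$, independently from $\Lambda$. Given these draws, let $U$ be uniform on $[N]$, let $X=x_U$, and let $(S,T)\sim\mu_U\otimes\nu_U$. This latent model has zero loss almost surely. Call its observed law $P_N$.

We claim that $P_N\in\Mcal^+$ almost surely. Let $E_j$ be the set of values of $Z$ that have positive probability under $\mu_j$. It is finite and carries all the mass of $\mu_j$. For $i\ne j$,
\[
\E[\mu_i(Z\in E_j)\mid\mu_j]=P(Z\in E_j)=0,
\]
because $Z$ has no atoms under $P$. So the sets $E_j$ are almost surely disjoint, and $U=j(Z)$ for some function $j$. In the same way, $U=j'(W)$ for some function $j'$. Both completeness conditions follow. In every row of Table~\ref{tab:spec}, zero loss implies $\mu_j(A=a)>0$ for $a\in\Acal_0$. A bridge function that the row does not supply is therefore given by
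\[
h(w,a,x)=\int y_a\,d\nu_{j'(w)}\qquad\text{or}\qquad q(z,a,x)=1/\mu_{j(z)}(A=a).
\]
These are bounded by $1$ and by $1/\eta$ in the rows where they are needed. This proves the claim.

Now draw $n$ observations from $P_N$. Their latent labels are independent of the draws from $\Lambda$, and are distinct with probability at least $1-n^2/(2N)$. Given distinct labels, and averaging over the draws, the observations are independent with law $P$. If a test $\psi\in[0,1]$ has level $\alpha$ on $\Mcal^+$, it follows that
\[
\alpha\ge\E\Big[\int\psi\,dP_N^{\otimes n}\Big]\ge\Big(1-\frac{n^2}{2N}\Big)\int\psi\,dP^{\otimes n}.
\]
Let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:overlap}]
In any latent model, $P(A=a\mid W,X)=\E[\Pr(A=a\mid U,X)\mid W,X]$, which gives one direction. Conversely, start from $O\sim P$ and set $Y(A)=Y$. Draw each remaining $Y(a)$, $a\in\Acal_0$, independently from the law of $Y$ given $(W,X,A=a)$. The vector of potential outcomes is then independent of $A$ given $(W,X)$. With $U=T$, we get $\Pr(A=a\mid U,X)=P(A=a\mid W,X)\ge\eta$.
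\end{proof}

\end{document}
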